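# Sea-Level Thresholds in a Markov Decision Process with Responsive Residents

Claude

*Autonomous unpublished manuscript*

## Abstract

A coastal government must decide when a rising sea justifies more protection. Shuvo, Yilmaz, Bush and Hafen (2020) modeled this choice as a Markov decision process (MDP) and derived a threshold policy from an ordering of derivatives. Their Bellman equation omits the residents' memory of past investments and losses. We analyze the discounted infinite-horizon model with this memory included, assuming gamma sea level increments with bounded, nondecreasing shape parameters.

When residents contribute and there are at least two nonzero actions, the derivative ordering fails at all large infrastructure states. Nevertheless, at large infrastructure states the optimal policy has exactly $q$ thresholds, one per nonzero action, provided $a_g\le\alpha/(\alpha+\beta)$. Here $a_g$ is the discount factor, $\alpha$ the unit investment cost and $\beta$ the residents' contribution. This condition is necessary if the conclusion is to hold for all values of the other parameters. We give asymptotic formulas for these thresholds. When votes are exogenous, we also solve the model exactly at every state.

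## 1. Introduction

Coastal protection is irreversible, and only a limited amount can be built each year. Its financing also depends on residents, who respond to what they have recently seen from nature and from the government. A planner needs to know whether sea level triggers remain optimal in this setting, and where to place them.

Shuvo et al. (2020) introduced an MDP with these features. Let $F_m$ be the optimal expected cost after investing $m\in\{0,\dots,q\}$ units. Their Theorem 1 says that $F_m$ is nondecreasing and concave in the sea level, with a smaller derivative than $F_{m-1}$. Their Corollary 1 deduces that the optimal action changes at no more than $q$ sea levels. They regarded analytical thresholds as apparently intractable and used deep reinforcement learning instead.

Their Bellman equation uses only the infrastructure state and the sea level. This pair is a sufficient state when votes are exogenous. In their residents model, however, investment changes future votes. This paper treats both cases.

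### 1.1. Related Works

Adaptation to sea level rise has more recently been studied by real options (Truong et al., 2024) and reinforcement learning (Feng et al., 2025).

With exogenous votes, the closest theory concerns capacitated inventories. Federgruen & Zipkin (1986) established the optimality of modified base-stock policies. Janakiraman & Muckstadt (2003) decomposed a capacitated system into subsystems of unit capacity. Our Theorem 1 adapts their decomposition, the stopping index of Gittins (1979), and the conversion of purchase costs into per-period costs used by Veinott (1965). Related investment boundaries appear in Ferrari & Salminen (2014) and Dahlgren & Leung (2015). Our main results concern the resident feedback, which these models do not contain.

Monotone policies are usually derived from decreasing differences (Topkis, 1978), and we show that this property fails here. Krishnamurthy (2022) gives weaker sufficient conditions on rewards and transitions through interval dominance. We instead compare two entire optimal plans and show that one rarely overtakes the other. This comparison is related to the positive marginal work condition for restless bandits (Niño-Mora, 2001).

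### 1.2. Contributions

- We prove the threshold theorem with responsive residents. It holds at all large infrastructure states if $a_g\le\alpha/(\alpha+\beta)$. For small $\beta$, it holds at every infrastructure state above any fixed positive sea level (Theorem 2).
- We show that, in general, neither the bound on $a_g$ nor the restriction to large states can be removed (Theorem 3 and Corollary 1).
- At large infrastructure states, we locate the thresholds with errors asymptotically smaller than their spacing. With exogenous votes, we replace the derivative ordering by an identity and give nonasymptotic threshold bounds (Theorems 1 and 4).

Section 2 describes the model and Section 3 states the results. Section 4 applies them to Tampa Bay. Sections 5 and 6 discuss limitations and conclude. The proofs follow the references.

## 2. MDP Problem Formulation

The state is $(n,s,\ell,h)$: time, infrastructure $s\in\{1,2,\dots\}$, sea level $\ell\ge0$, and residents' score $h\ge0$. All components are recorded before the action. We write $\gamma,\rho,H$ for the parameters $a_g,a_r,h_0$ of Shuvo et al.

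### 2.1. Government Model

The government chooses $x_n\in\{0,\dots,q\}$, and $s_{n+1}=s_n+x_n$. It minimizes
$$\mathsf E\sum_{n\ge0}\gamma^n(\alpha x_n-\beta y_n+z_n),\qquad \alpha>0,\quad\beta\ge0,\quad 0<\gamma<1,$$
where $y_n$ is the residents' vote and $z_n$ is the cost from nature.

### 2.2. Nature Model

The sea level follows $\ell_{n+1}=\ell_n+r_n$. The rise $r_n$ is gamma distributed with scale $\phi$ and shape $\mu_n$, where $0<\mu_0\le\mu_1\le\dots\le\bar\mu<\infty$. The cost from nature is generalized Pareto:
$$z_n=\theta+\kappa_nW_n,\qquad \kappa_n=\eta\,\ell_n^a s_n^{-b},\qquad \mathsf P(W_n>w)=(1+kw)^{-1/k}\quad(0\le w\le-1/k).$$
Here $\theta\ge0$, $\eta,b>0$, $0<a<1$ and $k<0$, so $\mathsf EW_n=1/(1-k)$. All $r_n,W_n$ are independent, and they are revealed after $x_n$ is chosen.

### 2.3. Residents Model

The vote $y_n$ is Bernoulli with mean $\sigma(h_n)$, where
$$\sigma(h)=\frac1{1+e^{H-h}},\qquad h_{n+1}=\rho\,(h_n+x_nz_n),\qquad 0<\rho<1.$$
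This is equation (3) of Shuvo et al. in recursive form. Exogenous votes would only add a constant to the cost, so that case is equivalent to $\beta=0$.

## 3. Optimal Policy

We first determine the form of the optimal policy and then locate its thresholds.

### 3.1. Optimal Policy Analysis

Let $F_m(n,s,\ell,h)$ be the least expected discounted cost with first action $m$. From a given state, we index subsequent periods by $t=0,1,\dots$. Thus $s_0=s$ and $\ell_t=\ell+R_t$, where $R_t$ is the rise over $t$ periods. For $j\ge2$, set
$$c=(1-\gamma)\alpha,\qquad d_j=\frac{\eta}{1-k}\big((j-1)^{-b}-j^{-b}\big),\qquad A_j=\Big(\frac{c}{\gamma d_j}\Big)^{1/a},$$
$$g_j(n,\ell)=c-\gamma d_j\,\mathsf E(\ell+r_n)^a .$$
We call $g_j$ the *rent* of unit $j$. It is the unit's per-period price minus the damage it prevents. Define
$$I_j(n,\ell)=\inf_{\tau\ge1}\mathsf E\sum_{t<\tau}\gamma^t g_{j+tq}(n+t,\ell_t),\qquad D_j(n,\ell)=I_j(n,\ell)+\sum_{t\ge1}\gamma^t\,\mathsf E\,I_j^+(n+t,\ell_t),$$
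where $\tau$ ranges over stopping times of the sea level process.

**Theorem 1.** *Let $\beta=0$. Each $F_m$ is nondecreasing and concave in $\ell$, and*
$$F_m-F_{m-1}=D_{s+m}(n,\ell),\qquad 1\le m\le q.$$
*The function $D_j$ is continuous and strictly decreasing in $\ell$, and strictly increasing in $j$. With $L_j(n)=\min\{\ell\ge0:I_j(n,\ell)\le0\}$, an optimal action is*
$$\#\{1\le m\le q:\ \ell\ge L_{s+m}(n)\}.$$

Thus, at each time, one sequence of thresholds serves all infrastructure states.

For responsive residents, put
$$\psi(h)=\gamma\beta\,(1-\sigma(h)),\qquad B=\frac{\psi(0)}{1-\gamma}.$$
For fixed $(n,s,h)$, call the policy *monotone* on a set of sea levels if, whenever $\ell<\ell'$ lie in the set, no optimal action at $\ell$ exceeds any optimal action at $\ell'$.

**Theorem 2.** *Let $\beta\ge0$.*

*(a) For every $\varepsilon\in(0,1)$ there is $s^*$ such that, for $s\ge s^*$ and all $n,h$, the policy is monotone on $[\varepsilon A_{s+1},\infty)$. For $m=2,\dots,q$, the optimal action changes from $m-1$ to $m$ at a level $\ell^{(m)}$ in this range, and these levels are distinct.*

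*(b) If $B<\alpha$, there is $s^*$ such that, for $s\ge s^*$ and all $n,h$, the policy is monotone on $[0,\infty)$ and has exactly $q$ thresholds $0<\ell^{(1)}<\dots<\ell^{(q)}$.*

*(c) For every $\underline\ell>0$ there is $\beta_0>0$, depending on the other parameters, such that for $\beta\le\beta_0$ the policy is monotone on $[\underline\ell,\infty)$ for all $n,s,h$.*

The next result shows that Theorem 2 cannot come from an ordering of derivatives, and that its restrictions reflect real failures.

**Theorem 3.** *Let $\beta>0$. In each part, the parameters not mentioned are arbitrary and fixed.*

*(a) If $q\ge2$, then for every $n,h$ and all sufficiently large $s$, the function $F_2-F_1$ is not nonincreasing in $\ell$.*

*(b) If $\gamma>\alpha/(\alpha+\beta)$, there are $\theta,H,h$ such that, for all sufficiently large $s$, the policy is not monotone and the optimal action changes at least $q+1$ times as $\ell$ increases.*

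*(c) For every sufficiently large $s$, there are $k,H,h$, depending on $s$, for which the policy at $s$ is not monotone.*

**Corollary 1.** *Fix all parameters except $\theta$ and $H$. The following are equivalent.*

1. *For every $\theta,H$, there is $s^*$ such that the policy is monotone on $[0,\infty)$ for all $s\ge s^*$ and all $n,h$.*
2. *$\gamma\le\alpha/(\alpha+\beta)$.*

Indeed, condition 2 gives $B\le\alpha(1-\sigma(0))<\alpha$, so Theorem 2(b) applies. Theorem 3(b) gives the converse.

### 3.2. Finding the Optimal Policy

**Theorem 4.** *(a) Let $\beta=0$, and set*
$$\hat L=A_j-\phi\mu_n,\qquad \Delta_j=\frac{q(b+1)A_j}{aj},\qquad \chi_j=\gamma\,2^{\bar\mu}e^{-\Delta_j/(2\phi)}.$$
*If $\hat L>0$ and $\chi_j<1$, as holds for all large $j$, then*
$$-\frac{\phi\chi_j}{1-\chi_j}\le L_j(n)-\hat L\le\frac{\phi^2\mu_n}{\hat L}.$$

*(b) Let $\beta\ge0$ and $\Lambda_m=m^{-1}\log\big(1+e^{H-\rho(h+m\theta)}\big)$. As $s\to\infty$, uniformly in $n,h$, the thresholds of Theorem 2 satisfy*
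$$\Big(\frac{\ell^{(m)}}{A_{s+m}}\Big)^a=1-\frac{\gamma^2\beta b}{(1-\gamma)(1-k)\rho\alpha^2}\cdot\frac{\Lambda_{m-1}-\Lambda_m}{s}+o(1/s),\qquad 2\le m\le q.$$
*If $B<\alpha$, then also*
$$\Big(\frac{\ell^{(1)}}{A_{s+1}}\Big)^a=1-(1+o(1))\,\frac{\psi(\rho h)}{c}+o(1/s).$$

For a fixed score, the prospect of winning support lowers the first threshold by a fixed proportion. It lowers the others by a proportion of order $1/s$, which is also the order of their relative spacing.

## 4. The Tampa Bay Scenario

Shuvo et al. use $\alpha=25$, $q=3$, $k=-0.001$, $\eta=25$, $a=0.9$, $b=1.1$ and $\phi=0.5$, starting from $s=50$ and $\ell=100$. If $\mu_n$ is held constant after the projection period, all three of their projections have $\bar\mu\le87.86$.

Take $\gamma=0.9$ and exogenous votes. Then $A_{51},A_{52},A_{53}$ are approximately $739$, $773$ and $809$. For every $j\ge51$ we have $\Delta_j>100$ and $\chi_j<10^{-16}$. By Theorem 4(a), **every relevant threshold is within $0.04$ of $A_j-\mu_n/2$**, in every year and under all three projections.

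With responsive residents and their value $\beta=14$, the cutoff in Corollary 1 is $25/39\approx0.64$. It lies between their noncooperative government ($a_g=0.1$) and their cooperative one ($a_g=0.9$).

## 5. Discussions and Future Work

Every optimal trajectory eventually reaches $s\ge s^*$ almost surely, because the sea level diverges and high levels force investment (see (5) and (6) below). However, we have not evaluated $s^*$ or $\beta_0$. In particular, we do not claim that Theorem 2 applies at the initial Tampa Bay state with $\beta=14$. The examples in Theorem 3(b) and (c) use specially chosen parameters. Deciding monotonicity for a given calibration at moderate $s$ is left open.

## 6. Conclusion

Resident feedback can destroy the derivative ordering of Shuvo et al. At large infrastructure states, the threshold policy survives under the condition $a_g\le\alpha/(\alpha+\beta)$, which is sharp in the sense of Corollary 1. Its thresholds then have explicit asymptotic formulas.

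# Supplementary Material: Proofs

## A. Preliminaries

Votes do not affect transitions, so we replace them by their conditional means. A *plan* specifies each $x_t$ as a function of the variables $r,W$ from earlier periods. The same plan can therefore be run from different initial sea levels. The letter $C$ denotes a positive constant that may change between occurrences.

Expected one-period costs are bounded in absolute value by $C(1+\ell)$. For large $C'$, the Bellman operator is a contraction in the supremum norm weighted by $C'+\ell$. Hence optimal plans exist, and they use optimal actions almost surely in every period. Each $F_m$ is continuous in $\ell$, because $\sigma$ is Lipschitz and $|(\ell+R)^a-(\ell'+R)^a|\le|\ell-\ell'|^a$.

We have $\alpha\sum_t\gamma^tx_t=c\sum_t\gamma^t(s_{t+1}-s)$. Holding unit $j$ at the end of period $t$ reduces the conditional mean of $z_{t+1}$ by $d_j\mathsf E[\ell_{t+1}^a\mid\ell_t]$. So, up to a term independent of the plan, its cost is
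$$J=J^0+\mathsf E\sum_{t\ge0}\gamma^t\psi(h_{t+1}),\qquad J^0=\mathsf E\sum_{t\ge0}\gamma^t\sum_{j=s+1}^{s_{t+1}}g_j(n+t,\ell_t).\tag{1}$$
Let $Q_m$ and $Q_m^0$ be the minima of $J$ and $J^0$ over plans with $x_0=m$. Then
$$F_m-F_{m-1}=Q_m-Q_{m-1},\qquad 0\le Q_m-Q_m^0\le B.\tag{2}$$

For $y,w\ge0$ we have $\psi(y+w)\le(1+e^H)e^{-w}\psi(y)$ and $\mathsf P(W\le w)\le\max(1,|k|)\,w$. These give the first of the following bounds, and the other two follow directly from the formula for $\psi$:
$$\mathsf E\psi(y+\rho\kappa W)\le\frac{C\psi(y)}{\kappa},\qquad \psi(y)\ge\psi(0)e^{-y},\qquad |\psi'(y)|\le\beta e^{H-y}.\tag{3}$$

## B. Proof of Theorem 1

When $\beta=0$, the original cost of each plan is nondecreasing and concave in $\ell$. Both properties pass to the infimum $F_m$.

Put $\mathcal Pf(n,\ell)=\gamma\,\mathsf Ef(n+1,\ell+r_n)$, $\mathcal S=\sum_{t\ge0}\mathcal P^t$ and $M_j=\min(I_j,0)$. The optimal stopping recursion is
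$$I_j=g_j+\mathcal PM_{j+q}.\tag{4}$$
Its iterates, started from $g_j$, converge locally uniformly in $\ell$.

The rent $g_j$ is continuous and strictly decreasing in $\ell$, nonincreasing in $n$, and strictly increasing in $j$. Since $r_n$ is stochastically nondecreasing in $n$, induction shows that $I_j-g_j$ is continuous, nonincreasing in $n$ and $\ell$, and nondecreasing in $j$. The same follows for $D_j-g_j$. This proves the stated properties of $D_j$.

If $I_j(n,\ell)\le0$, then $I_j$ remains nonpositive along every future path, so $D_j=I_j$. If $I_j>0$, then $D_j>0$. Hence $\min(D_j,0)=M_j$.

The Bellman equation for $V_s=\min_mQ_m^0$ is
$$V_s=\min_{0\le m\le q}\Big\{\sum_{j=s+1}^{s+m}\mathcal Sg_j+\mathcal PV_{s+m}\Big\}.$$
Substitute the candidate $V_s=\sum_{j=s+1}^{s+q}\mathcal SM_j$. With $j=s+m$, the expressions for $m$ and $m-1$ differ by
$$\mathcal Sg_j+\mathcal{PS}(M_{j+q}-M_j)=\mathcal SI_j-\mathcal{PS}M_j=I_j+\mathcal{PS}I_j^+=D_j,$$
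where we used (4). These differences increase with $j$. The minimum is therefore $\mathcal PV_s+\sum_{j=s+1}^{s+q}M_j=V_s$.

The candidate is bounded by $C(1+\ell)$ in absolute value, so it is the value function by uniqueness. Thus $Q_m^0-Q_{m-1}^0=D_{s+m}$, and it is optimal to build exactly the available units with $I_j\le0$. ∎

Since $M_{j+q}\ge M_j$ and $I_j\le g_j$, the proof also gives
$$\mathcal Sg_j\le D_j\le g_j+\frac{\gamma}{1-\gamma}\,g_j^+.\tag{5}$$
For any $\beta$, let $m$ be optimal and $1\le i\le q$. Comparing $m$ with its neighbors and using (2) gives
$$m\ge i\ \Rightarrow\ D_{s+i}\le B,\qquad\qquad m<i\ \Rightarrow\ D_{s+i}\ge-B.\tag{6}$$

## C. Proof of Theorem 2

### C.1. Comparing two optimal plans

**Lemma 1.** *Fix $n,s,h$. Suppose $0<\ell<\ell'$, action $m$ is optimal at $\ell$, and $m'<m$ is optimal at $\ell'$. Let $x,x'$ be corresponding optimal plans, with infrastructure paths $s_t,s'_t$. Then for some $v\in(\ell,\ell')$,*
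$$\begin{aligned}\gamma d_{s+q}\,v(v+\phi\bar\mu)^{a-1}\le{}&\gamma d_{s+1}v^a\,\mathsf E\sum_t\gamma^t(s'_{t+1}-s_{t+1})^+\\&+\mathsf E\sum_t\gamma^t\,\mathbf 1\{s'_{t+1}>s\}\,h^v_{t+1}|\psi'(h^v_{t+1})|,\end{aligned}\tag{7}$$
*where $h^v$ is the score when $x'$ is run from sea level $v$.*

*Proof.* Let $f(v)=J(x;v)-J(x';v)$. By dominated convergence, $f$ can be differentiated termwise for $v>0$. Optimality gives $f(\ell)\le0\le f(\ell')$, so $f'(v)\ge0$ for some $v\in(\ell,\ell')$. We bound the terms of $(v/a)f'(v)$.

For $j>s$,
$$-\gamma d_{s+1}v^a\le\frac va\,\partial_vg_j(n+t,v+R_t)\le0.$$
Units held by both plans cancel. A unit held only by $x'$ contributes at most $\gamma d_{s+1}v^a$ before discounting. Units held only by $x$ contribute nonpositive terms. One of these is unit $s+m$ in period $0$, which contributes at most $-\gamma d_{s+q}v(v+\phi\bar\mu)^{a-1}$ by Jensen's inequality.

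Finally, $0\le(v/a)\partial_v\kappa_t\le\kappa_t$. Under either plan, this gives $0\le(v/a)\partial_vh_{t+1}\le h_{t+1}$, and the derivative vanishes before the first investment. Since $\psi'\le0$, the score terms of $x$ contribute nonpositively. Those of $x'$ contribute at most the last sum in (7). ∎

### C.2. Estimates at large infrastructure states

Fix $\varepsilon\in(0,1)$ and $\bar\beta$. The *band* consists of the states with $\varepsilon\le\ell/A_{s+1}\le1/\varepsilon$. In this subsection, all estimates are for $s\to\infty$, uniformly over the band and over $0\le\beta\le\bar\beta$.

We have
$$d_j\sim\frac{\eta b}{1-k}j^{-b-1},\qquad d_j-d_{j+1}\asymp j^{-b-2}.$$
In the band, therefore, $\ell\asymp s^{(b+1)/a}$, $1/\ell=o(1/s)$ and $d_{s+1}\ell^a\asymp1$. Also $\kappa:=\eta\ell^as^{-b}\asymp s$, and every plan has $\kappa_t\ge\kappa(1+qt)^{-b}$.

Write $G_i=g_{s+i}(n,\ell)$ and $\omega=G_1^++1/s$. Using $\ell^a\le(\ell+r)^a\le\ell^a(1+r/\ell)$, we obtain, for all $i\ge1$ and $t\ge0$,
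$$G_i-\frac{C(1+R_t)}{\ell}\le g_{s+i}(n+t,\ell_t)\le G_i\le G_1+\frac{Ci}{s}.\tag{8}$$
For $1\le i\le q$,
$$G_{i+1}-G_i\ge\frac1{Cs},\qquad G_i=c\big(1-(\ell/A_{s+i})^a\big)+o(1/s).\tag{9}$$

For $m\ge1$, let $\Psi_m=\mathsf E\psi(\rho(h+mz_0))$. The support gained from the $m$th unit is measured by
$$T_1=\psi(\rho h),\qquad T_m=(1-\gamma)(\Psi_{m-1}-\Psi_m)\quad(m\ge2).$$
By (3),
$$0\le\Psi_1\le CT_1/s,\qquad 0\le T_m\le CT_1/s\quad(m\ge2).\tag{10}$$
For each fixed $N$,
$$\psi(\rho^Nh)/s=o(T_1+1/s).\tag{11}$$
Indeed, if $h\ge\frac12\log s$, then $\psi(\rho^Nh)=o(1)$. Otherwise $T_1\ge\psi(0)s^{-1/2}$ by (3).

The density of $W$ tends to $1$ at $0$, and the event $W>\kappa^{-1/2}$ contributes at most $\psi(\rho\sqrt\kappa)$ to $\Psi_m$. A change of variables gives
$$\Psi_m=\frac1{\rho m\kappa}\int_{\rho(h+m\theta)}^\infty\psi(y)\,dy+o(1/s)=\frac{\gamma\beta}{\rho\kappa}\Lambda_m+o(1/s).\tag{12}$$

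The next lemma says that support is cheap to maintain after one investment.

**Lemma 2.** *Let $i\in\{0,1\}$, and let $x$ be a plan with $x_i\ge1$. Some plan agrees with $x$ through period $i$ and has cost $J$ at most*
$$J^0(x)+\sum_{t\le i}\gamma^t\,\mathsf E\psi(h_{t+1})+o(\omega),$$
*uniformly in $x$.*

*Proof.* Fix $N\ge2$. Set $\tau=N$ if $W_i\ge s^{-1/2}$, and $\tau=i+1$ otherwise. The second case has probability $O(s^{-1/2})$. For $t\ge\tau$, replace $x_t$ by $\max(x_t,1)$.

In a period $t\ge\tau$, the new plan holds at most $t$ extra units. By (8), each has rent at most $C(t+1)\omega$. By (3), the conditional mean of $\psi(h_{t+1})$ is at most $C(t+1)^b/s$.

For $i<t<\tau$, we have $h_{t+1}\ge\rho^N\sqrt s/C$, so $\psi(h_{t+1})=o(1/s)$. The total additional cost is therefore at most
$$C\omega\Big(s^{-1/2}+\sum_{t\ge N}\gamma^t(t+1)^{b+2}\Big)+o(1/s),$$
with $C$ independent of $N$. Let $s\to\infty$ and then $N\to\infty$. ∎

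Lemma 2 with $i=0$, together with $\psi\ge0$, gives
$$Q_m=Q_m^0+\Psi_m+o(\omega),\qquad m\ge1.\tag{13}$$

**Lemma 3.** *Let $1\le m\le q$.*

*(i) If $m$ is optimal, then $G_m\le T_m+o(T_m+1/s)$.*

*(ii) If $m-1$ is optimal, then $G_m\ge T_m-o(T_m+1/s)$.*

*Proof.* First let $m\ge2$, so that $T_m=O(1/s)$. By (13),
$$Q_m-Q_{m-1}=D_{s+m}-\frac{T_m}{1-\gamma}+o(\omega).$$
By (5) and (8), $D_{s+m}\ge G_m/(1-\gamma)-o(1/s)$. Since $\omega\le G_m^++1/s$, this proves (i). For (ii), we may assume $G_m<T_m$. Then $\omega=O(1/s)$, and the upper bound in (5) yields
$$0\le Q_m-Q_{m-1}\le G_m-T_m+o(1/s).$$

Now let $m=1$. For (i), we may assume $G_1>0$. A plan starting with action $1$ holds between $1$ and $q(t+1)$ new units in period $t$. Hence (8) gives
$$Q_1\ge \frac{G_1}{1-\gamma}-o(1/s).$$
Applying Lemma 2 to the plan $(0,1,0,0,\dots)$ gives
$$Q_0\le\frac{\gamma G_1}{1-\gamma}+T_1+\frac{C\psi(\rho^2h)}s+o(\omega).$$
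Statement (i) follows from $Q_1\le Q_0$ and (11).

For (ii), we may assume $G_1<T_1$. Take an optimal plan starting with $0$, and replace $s_{t+1}$ by $\max(s_{t+1},s+1)$ for every $t\ge0$. The new plan is feasible and starts with $1$. In each period with $s_{t+1}=s$, including period $0$, the old plan pays $\psi(\rho^{t+1}h)\ge T_1$, while the new plan pays rent at most $G_1$. In all other periods their rents agree. Hence
$$Q_0\ge Q_1^0+T_1-G_1.$$
On the other hand, (10) and (13) give $Q_0\le Q_1\le Q_1^0+o(T_1+1/s)$. This proves (ii). ∎

**Lemma 4.** *If an optimal plan starts with $m<q$, then $\mathsf P(s_{N+1}>s+m+1)\to0$ for every fixed $N$.*

*Proof.* By Lemma 3(ii) and (9), for large $s$,
$$G_{m+2}\ge\tfrac12T_{m+1}+\frac1{Cs}.$$
With probability tending to one, $R_N\le\sqrt{\ell/s}$ and $W_0,\dots,W_N\ge s^{-1/2}$. Work on this event. The states through period $N$ then lie in the band with parameter $\varepsilon/2$.

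Suppose $t\le N$ is the first period with $s_{t+1}\ge s+m+2$. Let $\tilde T$ be the quantity $T_{x_t}$ evaluated at the state in period $t$. Lemma 3(i) at that state and (8) give
$$\tfrac12T_{m+1}+\frac1{Cs}\le G_{m+2}\le2\tilde T+o(1/s).\tag{14}$$

If $s_t>s$, an earlier investment gives $h_t\ge\sqrt s/C_N$ for a constant $C_N$. Thus $\tilde T=o(1/s)$, contradicting (14).

If $s_t=s$, then $m=0$, $x_t\ge2$ and $h_t=\rho^th$. By (10) and (11),
$$\tilde T\le C\psi(\rho^{t+1}h)/s=o(T_1+1/s).$$
This also contradicts (14). ∎

### C.3. Completion of the proof

**Part (a).** Decrease $\varepsilon$ so that $c(1-(2\varepsilon)^{-a})<-B$. For large $s$ we have $A_{s+q}\le2A_{s+1}$. By (5) and (6), only $q$ is then optimal when $\ell\ge A_{s+1}/\varepsilon$. Any violation of monotonicity on $[\varepsilon A_{s+1},\infty)$ therefore lies in the band.

Apply Lemma 1 to such a violation. The left side of (7) is bounded below by a positive constant.

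Since $s_{t+1}\ge s+m\ge s+m'+1$, Lemma 4 gives $\mathsf P(s'_{t+1}>s_{t+1})\to0$ for each $t$. Also $(s'_{t+1}-s_{t+1})^+\le q(t+1)$. So the first term on the right of (7) tends to zero.

On the event $s'_{t+1}>s$,
$$h^v_{t+1}\ge C^{-1}\rho^{t+1}(1+qt)^{-b}\,s\min_{i\le t}W_i.$$
The function $y|\psi'(y)|$ is bounded and vanishes at infinity, so the second term also tends to zero. These limits are uniform, and (7) is impossible for large $s$. This proves monotonicity.

Next, optimal actions at one state in the band differ by at most one. Otherwise some $i-1$ and $m>i$ are both optimal, and Lemma 3 and (9) give
$$\frac1{Cs}\le G_m-G_i\le T_m-T_i+o(T_i+1/s).$$
If $i=1$, the right side is at most $o(1/s)$ by (10). If $i\ge2$, the same follows from (12), because $\Lambda_m$ is convex in $m$: it is a product of positive, nonincreasing convex functions. Both cases are contradictions.

At $\ell=\varepsilon A_{s+1}$, Lemma 3(i), (9) and (10) exclude all actions $m\ge2$. Monotonicity and continuity now give distinct levels $\ell^{(2)}<\dots<\ell^{(q)}$, where exactly $m-1$ and $m$ are optimal at $\ell^{(m)}$. By Lemma 3,
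$$G_m=T_m+o(T_m+1/s)\quad\text{at }\ell=\ell^{(m)}.\tag{15}$$
In particular $\ell^{(m)}/A_{s+1}\to1$ for $m\ge2$, so these levels also lie in the range given by the original $\varepsilon$.

**Part (b).** Choose $\varepsilon$ to satisfy also $\alpha(1-\varepsilon^a)>B$. At $\ell=\varepsilon A_{s+1}$, (5), (8) and (9) give
$$D_{s+1}\ge\alpha(1-\varepsilon^a)-o(1)>B.$$
By (6), only $0$ is optimal at or below this level. The preceding argument gives monotonicity everywhere and a further threshold $\ell^{(1)}$, which also satisfies (15).

**Part (c).** Choose $\bar\beta>0$ so that $B\le\alpha/2$ whenever $\beta\le\bar\beta$. By uniformity, one $s^*$ works in part (b) for all such $\beta$. It remains to treat each of the finitely many $s<s^*$ as $\beta\to0$.

For fixed $j$, let $Z_j(n)=\{\ell:|D_j(n,\ell)|\le B\}$. By (5), these sets lie in a bounded interval independent of $n$ and $\beta$. Since $D_j-g_j$ is nonincreasing, $D_j$ decreases on that interval at a rate bounded away from zero. Thus $Z_j(n)$ is empty or an interval of length $O(\beta)$, uniformly in $n$.

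Consider a violation as in Lemma 1, with $\ell\ge\underline\ell$. By (6), both $\ell$ and $\ell'$ belong to $Z_{s+m}(n)$. They are therefore bounded, and $\ell'-\ell=O(\beta)$.

Suppose that $t$ is the first period with $s'_{t+1}>s_{t+1}$. Then $t\ge1$. Unit $j=s_{t+1}+1$ is available to both plans in that period, and only $x'$ builds it. By (6),
$$D_j(n+t,\ell'+R_t)\le B,\qquad D_j(n+t,\ell+R_t)\ge-B.$$
Hence $[\ell+R_t,\ell'+R_t]$ meets $Z_j(n+t)$. This places $R_t$ in one of at most $q(t+1)$ deterministic intervals of length $O(\beta)$.

The law of $R_t$ is a convolution with the gamma law of shape $\mu_0$, which has a density. So, for each fixed $t$, this event has probability tending to zero, uniformly in $n$.

The first term on the right of (7) therefore tends to zero. The second is $O(\beta)$ by (3). The left side stays bounded away from zero, because $v\ge\underline\ell$. This is a contradiction for small $\beta$. ∎

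## D. Proof of Theorem 3

We parametrize the sea level by $\kappa=\eta\ell^as^{-b}$, which increases with $\ell$. For fixed $k$ and $1\le\kappa\le\sqrt s$, every $j>s$ satisfies
$$0\le c-g_j(n+t,\ell_t)\le C(1+R_t)s^{-1/2}.$$
Thus, as $s\to\infty$, uniformly over plans,
$$J^0=c\,\mathsf E\sum_t\gamma^t(s_{t+1}-s)+o(1).\tag{16}$$

**Part (a).** At $\kappa=\sqrt s$, (16) gives $Q_2\ge2\alpha-o(1)$. The plan $(1,0,0,\dots)$ gives $Q_1\le\alpha+o(1)$. Hence $Q_2-Q_1\ge\alpha-o(1)$.

At $\kappa=1$, take a plan attaining $Q_1$ and add one unit to its first action. This raises $J^0$ by $\alpha+o(1)$. It lowers the first score term by $\Psi_1-\Psi_2$, which is positive and independent of $s$. Every later score is at least $(s/(s+1))^b$ times its old value. Since $y|\psi'(y)|$ is bounded, the later score terms increase by at most $o(1)$ in total. Therefore
$$Q_2-Q_1\le\alpha-(\Psi_1-\Psi_2)+o(1).$$
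For large $s$, the difference is strictly greater at the higher sea level. ∎

The remaining parts use one construction. A slightly larger loss extends the support won by a *delayed* investment, and this makes waiting preferable.

**Lemma 5.** *Fix $\gamma,\rho,\beta,q$ and $0<c'<\gamma\beta$. There are $\zeta>0$ and $\xi\in\mathbb R$ with the following property. Take a sequence of models and states with $H\to\infty$ and $\rho h=H+\xi$. Suppose that, uniformly over plans:*

- *(16) holds with $c'$ in place of $c$;*
- *$z_t/H\to\zeta$ in probability for each $t$;*
- *$z_1-\zeta H$ tends in probability to $-\infty$ (the low case) or to $+\infty$ (the high case).*

*Then eventually $0$ is not optimal in the low case, and is the only optimal action in the high case.*

*Proof.* Fix a large integer $N$. Set
$$\zeta=\rho^{-N-1}-1,\qquad p=c'(1+\gamma^{N+1}/2),\qquad \alpha'=\frac{c'}{1-\gamma}.$$
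We take $N$ large enough that $\rho^N\zeta>1$ and $p<\gamma\beta$, and define $\xi$ by $\gamma\beta/(1+e^\xi)=p$.

Up to a total error $o(1)$, period $t$ costs $c'(s_{t+1}-s)+\psi(h_{t+1})$. Call it *supported* if $\psi(h_{t+1})\to0$, and *unsupported* if $\psi(h_{t+1})\to\gamma\beta$. We have four facts, with all limits in probability.

1. Without any purchase, period $0$ costs $p$ and later periods are unsupported.
2. A purchase in period $i$ supports periods $i,\dots,i+N-1$, because $\rho^N\zeta>1$.
3. If the only purchase is one unit in period $0$, then $h_{t+1}/H\to\rho^{t-N}(1+\rho^N(1-\rho))$. Periods $t\le N$ are supported and later periods are unsupported.
4. If the only purchase is one unit in period $1$, then $h_{t+1}=\rho^t(H+\xi+z_1)$ for $t\ge1$. In particular, $h_{N+2}-H=\rho^{N+1}(\xi+z_1-\zeta H)$. Periods $1\le t<N'$ are supported and later periods are unsupported, where $N'=N+1$ in the low case and $N'=N+2$ in the high case.

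The following bounds hold up to $o(1)$. A plan with $x_0\ge1$ pays at least $c'$ in every period. From period $N+1$ onward it pays at least $2c'$, since it either holds a second unit or lacks support. Conversely, buying single units at times $0,N+1,2N+1,\dots$ maintains support. Hence
$$\min_{m\ge1}Q_m=\alpha'(1+\gamma^{N+1})+O(\gamma^{2N})+o(1).$$

A plan with $x_0=0$ pays $p$ in period $0$ and at least $c'$ thereafter. On paths with $x_1\ne1$, it pays an additional discounted amount of at least $\gamma\min(c',\gamma\beta-c')$. This exceeds $\alpha'\gamma^{N'}$ for large $N$. On paths with $x_1=1$, it pays at least $2c'$ from period $N'$ onward. Conversely, purchases at times $1,N',N'+N,\dots$ maintain support from period $1$. Hence
$$Q_0=p+\alpha'(\gamma+\gamma^{N'})+O(\gamma^{2N})+o(1).$$

Subtracting gives
$$Q_0-\min_{m\ge1}Q_m=\pm\tfrac12c'\gamma^{N+1}+O(\gamma^{2N})+o(1),$$
with the plus sign in the low case and the minus sign in the high case. The constants in $O(\cdot)$ do not depend on $N$. Fixing $N$ sufficiently large proves the lemma. ∎

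**Part (b).** The hypothesis says that $c<\gamma\beta$. Apply Lemma 5 with
$$c'=c,\qquad \theta=\zeta H-H^{1/3},\qquad s\ge H^2,\qquad \kappa\in\{1,H^{2/3}\}.$$
Along any such sequence with $H\to\infty$, (16) holds and $\kappa_t/\kappa\to1$ in probability. Since $z_t-\zeta H=-H^{1/3}+\kappa_tW_t$, the two values of $\kappa$ give the low and high cases respectively.

We can therefore fix $H$ so that, for all $s\ge H^2$, every optimal action at $\kappa=1$ is positive, while only $0$ is optimal at $\kappa=H^{2/3}$. For large $s$, both sea levels lie below $A_{s+1}/2$. By Theorem 2(a) and its proof, the optimal action later takes each of the values $1,\dots,q$. It thus changes at least $q+1$ times. ∎

**Part (c).** Take $0<c'<\min(c,\gamma\beta)$, and let $s\to\infty$ with
$$k=-s,\qquad H=\frac{(c-c')s}{\gamma b\zeta},\qquad \frac{\kappa}{1-k}=\zeta H\mp\sqrt s.$$
Then $\ell^a\asymp s^{b+2}$. For fixed $i,t$,
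$$c-g_{s+i}(n+t,\ell_t)=(1+o(1))\frac{\gamma b\kappa}{(1-k)s}\longrightarrow c-c'.$$
The left side lies between $0$ and $C(1+R_t)$ for all $i,t$. So (16) holds with $c'$ by dominated convergence.

Write $W_t=(1-U_t^s)/s$, with $U_t$ uniform on $(0,1)$. Almost surely, $(1-k)W_t=1+O(1/s)$ and $\kappa_t/\kappa=1+O(1/s)$, uniformly over plans. Thus
$$z_t=\zeta H\mp\sqrt s+O(1).$$
By Lemma 5, for large $s$ the government invests at the lower sea level and waits at the higher one. ∎

## E. Proof of Theorem 4

**Part (a).** For the upper bound, let $\nu=\phi^2\mu_n$, $\ell=\hat L+\nu/\hat L$ and $X=\ell+r_n$. Then $X$ has mean $\bar X=A_j+\nu/\hat L$ and variance $\nu$. Since $X\ge\hat L$,
$$\mathsf E\frac1X=\frac1{\bar X}+\mathsf E\frac{(X-\bar X)^2}{\bar X^2X}\le\frac1{\bar X}+\frac{\nu}{\bar X^2\hat L}\le\frac1{A_j}.$$
Jensen's inequality gives $\mathsf EX^a\ge(\mathsf EX^{-1})^{-a}\ge A_j^a$. Thus $I_j\le g_j\le0$ at $\ell$, as required.

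For the lower bound, $d_j$ is proportional to $\int_{j-1}^jy^{-b-1}dy$. On this interval, $y+i\ge y(1+i/j)$. Therefore
$$A_{j+i}\ge A_j(1+i/j)^{(b+1)/a},\qquad\text{and so}\qquad A_{j+tq}-A_j\ge t\Delta_j.$$
The inequality $y^a\le1+a(y-1)$ gives, for all indices,
$$g_j(n,\ell)\ge\frac{ca}{A_j}(A_j-\ell-\phi\mu_n).$$
Put $Y_t=R_t+\phi(\mu_{n+t}-\mu_n)$. For $\ell\le\hat L$ and $t\ge1$, it follows that
$$g_{j+tq}(n+t,\ell_t)\ge-\frac{ca}{A_j}(Y_t-t\Delta_j)^+.$$
The gamma moment generating function and $e^{1/2}<2$ give
$$\mathsf Ee^{Y_t/(2\phi)}=2^{\mu_n+\dots+\mu_{n+t-1}}e^{(\mu_{n+t}-\mu_n)/2}\le2^{t\bar\mu}.$$
Since $y^+\le\phi e^{y/(2\phi)}$, we obtain $\gamma^t\mathsf E(Y_t-t\Delta_j)^+\le\phi\chi_j^t$. Consequently
$$I_j(n,\ell)\ge\frac{ca}{A_j}\Big(\hat L-\ell-\frac{\phi\chi_j}{1-\chi_j}\Big).$$
This is positive below the claimed lower bound.

**Part (b).** By (9) and (15),
$$1-\big(\ell^{(m)}/A_{s+m}\big)^a=\frac{T_m}{c}+o(T_m+1/s).$$
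For $m=1$, this is the stated formula. For $m\ge2$, we have $\ell^{(m)}/A_{s+m}\to1$, so at that level
$$\kappa\sim\frac{c(1-k)s}{\gamma b}.$$
Substituting this into (12) and using $T_m/c=(\Psi_{m-1}-\Psi_m)/\alpha$ gives the remaining formula. ∎
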